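# Bayesian leave-one-out cross-validation for large data at the optimal rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out cross-validation (LOO) can be applied to large data by evaluating only $m$ of the $n$ held-out terms, each from $S$ posterior draws. For fixed $m$ and $S$, this is known to estimate the average LOO score consistently in regular, correctly specified models. We show that the error of such estimators is of order $n^{-1/2}$, so that their error in the total score diverges. Centring each term at its posterior mean log-likelihood reduces the error in the average to $n^{-1}(m^{-1/2}+S^{-1/2})$, also in singular analytic models. This rate is minimax optimal for the information used. We further give a finite-sample bound for arbitrary models, and a necessary and sufficient condition on an approximate posterior for consistency.

## 1 Introduction

Bayesian models are often judged by how well they predict new observations, as measured by the expected log predictive density (elpd). LOO estimates it from data $y=(y_1,\dots,y_n)$ by

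$$\mathrm{elpd}_{\rm loo}=\sum_{i=1}^n e_i,\qquad e_i=\log p(y_i\mid y_{-i}),$$

where $y_{-i}$ omits observation $i$ (Vehtari et al., 2017). In regular models, classical information criteria approximate cross-validation well (Stone, 1977). LOO remains valid in *singular* models, such as mixtures and neural networks, where the parameters are not identifiable or the Fisher information degenerates (Watanabe, 2010).

When $n$ is large, one would like to avoid computing all $n$ terms. The accuracy required is high. The totals of two nested models that both fit the data typically differ by an amount of order one, so an estimator can be consistent for $\mathrm{elpd}_{\rm loo}/n$ and still be unable to compare them.

### 1.1 Importance sampling and subsampling

Write $\ell_i(\theta)=\log p(y_i\mid\theta)$ and $L=\sum_i\ell_i$. The likelihood is positive throughout. Let $\Pi$ be the prior, with density $p(\theta)$, and let $\Pi_n$ be the posterior. The integral of $h$ under $\mu$ is written $\mu[h]$.

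Draw $\theta_1,\dots,\theta_S$ independently from an approximate posterior $q\ll\Pi$. Let $\hat\Pi$ be the distribution that gives $\theta_s$ the weight $w_s\propto p(\theta_s)e^{L(\theta_s)}/q(\theta_s)$. The importance sampling estimate of $e_i$ (Gelfand, 1996; Magnusson et al., 2019) is

$$\hat e_i=-\log\hat\Pi[e^{-\ell_i}].\tag{1}$$

Now take auxiliary values $c_i\approx e_i$, and draw indices $I_1,\dots,I_m$ independently with probabilities $\tilde\pi_i>0$. This gives

$$\widehat{\mathrm{elpd}}_{\rm aux}=\sum_{i=1}^nc_i+\frac1m\sum_{j=1}^m\frac{\hat e_{I_j}-c_{I_j}}{\tilde\pi_{I_j}}.\tag{2}$$

With $\tilde\pi_i\propto-c_i$, this is the Hansen–Hurwitz estimator of Magnusson et al. (2019). Their Proposition 1 shows that its error is $o_p(n)$ for fixed $m$ and $S$. It requires a correctly specified model, the Bernstein–von Mises conditions and a consistent $q$. They name the restriction to regular models and consistent approximations as its main limitation.

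Uniform $\tilde\pi_i$ gives the difference estimator, for which Magnusson et al. (2020) prove convergence in mean under similar conditions. They sample without replacement, which makes no asymptotic difference for fixed $m$. Neither theorem gives a rate.

Other work treats the Monte Carlo error without subsampling. Silva and Zanella (2024) study its variance as $S$ grows, and Vehtari and Bockting (2026) develop diagnostics for the error of the total.

### 1.2 Contributions and limitations

We make three contributions. First, we give a centred estimator whose error in the *total* is $O_p(m^{-1/2}+S^{-1/2})$, with no growth in $n$, in both regular and singular analytic models. Second, we show that this rate is optimal, whereas Eq. (2) can have error of order $\sqrt{n/(mS)}$ even with perfect auxiliary values. Third, we remove regularity and parameter consistency from the theorem of Magnusson et al. (2019), weaken correct specification, and add rates. For the centred estimator, our condition on $q$ is also necessary.

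The method needs the values $L(\theta_s)$. The analysis assumes independent draws and unsmoothed weights. For variational approximations in singular analytic models, we obtain a total error of $O_p(\log n)$ and do not claim that it vanishes.

## 2 Centred leave-one-out cross-validation for large data sets

The Monte Carlo error of a single $\hat e_i$ is of order $(nS)^{-1/2}$. These errors largely cancel in the sum over all observations. In Eq. (2) the cancellation is lost, and the errors are multiplied by about $n/m$. We restore the cancellation by keeping the part that is linear in $\ell_i$ out of the subsampling.

### 2.1 Estimating the elpd using the total log-likelihood

Define the penalty of observation $i$ and its estimate by

$$D_i=\Pi_n[\ell_i]-e_i,\qquad \hat D_i=\hat\Pi[\ell_i]-\hat e_i.\tag{3}$$

Both are nonnegative by Jensen's inequality, and $\mathrm{elpd}_{\rm loo}=\Pi_n[L]-\sum_iD_i$. This split into a training term and a penalty is familiar from Watanabe (2010).

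The training term is estimated by $\hat\Pi[L]$. This requires no new likelihood evaluation, because $L(\theta_s)$ is already needed for the weights $w_s$, or for the acceptance step of a Metropolis-type sampler.

### 2.2 Subsampling the penalties

With independent uniform indices $I_j$, the *centred estimator* is

$$\widehat{\mathrm{elpd}}_{\rm cen}=\sum_{s=1}^Sw_sL(\theta_s)-\frac nm\sum_{j=1}^m\hat D_{I_j}.\tag{4}$$

It is a difference estimator with the auxiliary values $\hat\Pi[\ell_i]$. Magnusson et al. (2020) observed large gains from auxiliary values computed from posterior draws, at a cost of $nS$ pointwise evaluations. Ours are linear in $\ell_i$, so their sum is known without the individual terms. Control variates with a cheap total are also used in subsampling MCMC (Quiroz et al., 2019).

Let $r_i(\theta)=p(y_i\mid y_{-i})/p(y_i\mid\theta)$ be the normalised importance ratio, and put

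$$\psi(x)=x-1-\log x,\qquad \kappa_i=\Pi_n[\psi(r_i)^2]^{1/2}.$$

**Proposition 1.** *Take any model and any fixed data, and let $q=\Pi_n$. There is a universal constant $C$ such that, for all $m$ and $S$, the root mean square error of $\widehat{\mathrm{elpd}}_{\rm cen}$ is at most*

$$\Big(\frac nm\sum_i\kappa_i^2\Big)^{1/2}+\frac1{\sqrt S}\Big(\mathrm{Var}_{\Pi_n}(L)^{1/2}+C\sum_i\kappa_i(1+\kappa_i)\Big).$$

*Proof.* All propositions are proved in the Appendix. ∎

Since $D_i=\Pi_n[\psi(r_i)]$, the sums in this bound are second-moment versions of an effective number of parameters. The dimension of $\theta$ does not appear.

### 2.3 Asymptotic properties

Let the $y_i$ be i.i.d., and let the parameter space $\Theta\subset\mathbb R^d$ be bounded. For a point $\theta_0\in\Theta$, define

$$f(y,\theta)=\log\frac{p(y\mid\theta_0)}{p(y\mid\theta)},\qquad K(\theta)=\mathbb Ef(y,\theta),\qquad\phi(x)=\min(|x|,x^2).$$

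We assume condition (i) and *any one* of (ii)–(iv).

- **(i)** There is $c_0\ge1$ such that $\mathbb E\phi(f(y,\theta))\le c_0K(\theta)$ for all $\theta$.
- **(ii)** *Lipschitz models.* For some $G$ with $\mathbb EG^2<\infty$, we have $|p(y\mid\theta)-p(y\mid\theta')|\le G(y)p(y\mid\theta')\|\theta-\theta'\|$ for all $\theta,\theta'$. Also $\Pi(\|\theta-\theta_0\|\le r)\ge cr^d$ for some $c>0$ and all small $r$.
- **(iii)** *Regular models.* The function $f(y,\cdot)$ is $G(y)$-Lipschitz with $\mathbb EG^4<\infty$, and $K(\theta)\asymp\|\theta-\theta_0\|^2$ on $\Theta$. The point $\theta_0$ is interior. The prior density is bounded, and is bounded away from zero near $\theta_0$.
- **(iv)** *Analytic models.* The set $\Theta$ is a compact box, and the prior density lies between two positive constants. Each $f(y,\cdot)$ extends holomorphically to a fixed complex neighbourhood $\Omega$ of $\Theta$, with $\mathbb E\sup_\Omega|f|^4<\infty$.

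Condition (i) holds in every correctly specified model, because then $K=\mathbb E[e^{-f}-1+f]\ge\mathbb E\phi(f)/e$. It also holds in misspecified models with relatively finite variance, meaning $\mathbb Ef^2\le c_0K$ (Watanabe, 2018).

Neither (ii) nor (iv) requires identifiability. With a uniform prior on a box, finite mixtures of unit-variance normals satisfy (ii), and tanh networks with bounded inputs and Gaussian noise satisfy (iv).

Put $\rho_n=\log^2n$ under (ii), and $\rho_n=1$ under (iii) or (iv). We measure an approximate posterior by its *likelihood deficit* $\Delta_n$, and set

$$\Delta_n=\sup_\Theta L-q[L],\qquad\delta_n=\frac{\rho_n+\Delta_n}n.$$

For a random rate, $X_n=O_p(\delta_n)$ means that $X_n/\delta_n$ is bounded in probability.

**Proposition 2.** *Assume (i) and one of (ii)–(iv). Fix $m$ and $S$, and let $q$ be any approximate posterior.*

*(a) We have $n^{-1}|\widehat{\mathrm{elpd}}_{\rm cen}-\mathrm{elpd}_{\rm loo}|=O_p(\delta_n)$. The left side tends to zero in probability if and only if $\Delta_n=o_p(n)$.*

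*(b) We have $n^{-1}|\widehat{\mathrm{elpd}}_{\rm aux}-\mathrm{elpd}_{\rm loo}|=O_p(\sqrt{\delta_n})$ for any positive $\tilde\pi_i$, if $c_i=\log p(y_i\mid y)$ or $c_i=q[\ell_i]$. The same holds for $c_i=\ell_i(\tilde\theta)$, with any point estimate $\tilde\theta\in\Theta$, after adding $\sup L-L(\tilde\theta)$ to $\Delta_n$.*

*(c) If $q=\Pi_n$, then $\Delta_n=O_p(\rho_n)$. In general, $\Delta_n\le\mathrm{KL}(q\|\Pi_n)+O_p(\rho_n+\log n)$.*

The conditions of Magnusson et al. (2019) imply (i) and (ii). Consistent approximations and point estimates have deficit $o_p(n)$, by Eq. (11) in the Appendix. Part (b) therefore recovers their theorem. We leave out their choice $c_i=\mathbb E_y\log p(y_i\mid y)$, which does not depend on $i$ if the expectation is over the whole sample.

In regular and analytic models, parts (a) and (c) give a bounded total error from one observation and one posterior draw. Our main result shows that the total error vanishes as $m$ and $S$ grow, however slowly.

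**Proposition 3.** *Assume (i) and either (iii) or (iv). Let $m=m_n$ and $S=S_n$ be arbitrary sequences.*

*(a) If $q=\Pi_n$, then*

$$\widehat{\mathrm{elpd}}_{\rm cen}-\mathrm{elpd}_{\rm loo}=O_p\big(m^{-1/2}+S^{-1/2}\big).$$

*(b) Suppose that $\Delta_n=O_p(1)$ and $\log S=o(n)$. Suppose also that $W=d\Pi_n/dq$ exists and that, for some $\alpha>1$ and $t_0>0$,*

$$q\big[W^\alpha1\{K\le t_0\}\big]=O_p(1).\tag{5}$$

*Then the error is $O_p(m^{-1/2}+S^{-\gamma})$ for every $\gamma\in(0,1/2]$ with $\gamma<1-1/\alpha$.*

Part (b) allows importance weights of infinite variance. For $\alpha>2$ it gives the same rate as exact draws.

For the lower bounds, a *rule* is any possibly randomised function of $(\theta_s,L(\theta_s),p(\theta_s))_{s\le S}$ and of $m$ uniformly sampled observations. It may depend on $n$ and on the form of the likelihood. Eq. (4) is a rule.

**Proposition 4.** *Let $q=\Pi_n$, and fix any $m$ and $S$.*

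*(a) Let the $y_i$ be fair signs, and let $p(y\mid\theta)=e^{\theta y}/(2\cosh\theta)$ with a uniform prior on $(-1,1)$. Let $c_i$ and $\tilde\pi_i$ be any functions of the data with $\max_i|n\tilde\pi_i-1|=o_p(1)$. Then*

$$\liminf_{n\to\infty}\mathbb P\Big(|\widehat{\mathrm{elpd}}_{\rm aux}-\mathrm{elpd}_{\rm loo}|\ge\tfrac15\sqrt{n/(mS)}\Big)\ge\tfrac1{10}.$$

*(b) There are a likelihood, a class $\mathcal C$ of data distributions and priors over which Proposition 3(a) holds uniformly, and a constant $c>0$, none depending on $m$ or $S$, such that*

$$\liminf_{n\to\infty}\ \inf_{\text{rules }\hat E}\ \sup_{\mathcal C}\ \mathbb P\Big(|\hat E-\mathrm{elpd}_{\rm loo}|\ge c\,(m^{-1/2}+S^{-1/2})\Big)\ge c.$$

In the model of part (a), the auxiliary values of Proposition 2(b), with a consistent $\tilde\theta$, tend to $-\log2$ uniformly in $i$. The bound thus covers both the Hansen–Hurwitz and the difference estimator, and their rate $n^{-1/2}$ is exact. It holds even for $c_i=e_i$. It does not cover auxiliary values computed from the same draws as $\hat e_i$.

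### 2.4 Computational complexity

All the estimators need the draws and their weights, which generally cost at least $nS$ likelihood terms. Beyond this shared cost, they compare as follows in regular and analytic models with posterior draws.

| Estimator | Additional evaluations | Error in the total |
|---|---|---|
| Sum of all $\hat e_i$ | $nS$ | $O_p(S^{-1/2})$ |
| Eq. (2), plug-in $c_i$ | $n+mS$ | can be of order $\sqrt{n/(mS)}$ |
| Eq. (4) | $mS$ | $O_p(m^{-1/2}+S^{-1/2})$ |

The first row follows from the proof of Proposition 3 without the subsampling term. With $m=S$, the centred estimator matches the rate of the full computation at an additional cost that does not depend on $n$.

### 2.5 Method summary

1. Obtain $S$ draws, and store $w_s$ and $L(\theta_s)$.
2. Sample $m$ indices uniformly. The same indices can serve for all models under comparison.
3. Compute $\hat D_{I_j}$ from Eqs. (1) and (3).
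4. Report Eq. (4). For $m\ge2$, the sample variance of the $\hat D_{I_j}$, multiplied by $n^2/m$, is unbiased for the subsampling variance.

## 3 Examples

### 3.1 Gaussian approximations in regular models

Assume (iii), a positive prior density, and

$$K(\theta)=\tfrac12(\theta-\theta_0)^\top J(\theta-\theta_0)+o(\|\theta-\theta_0\|^2).$$

Let $q$ be $N(x_n,\Sigma_n)$ restricted to $\Theta$, where $x_n-\theta_0=O_p(n^{-1/2})$ and $n\Sigma_n\to\Sigma\succ0$ in probability. Then $\Delta_n=O_p(1)$ by Eq. (11).

Put $z=\sqrt n(\theta-\theta_0)$ and fix $\eta>0$. For small $t_0$, Lemma 5 bounds the posterior density of $z$ on $\{K\le t_0\}$ by $O_p(1)e^{-(1-\eta)z^\top Jz/2}$. The density under $q$ is at least $e^{-(1+\eta)z^\top\Sigma^{-1}z/2}/O_p(1)$. Integration gives Eq. (5) whenever

$$\alpha J-(\alpha-1)\Sigma^{-1}\succ0.$$

For the Laplace limit $\Sigma=J^{-1}$, every $\alpha$ qualifies, and the optimal rate is attained. For any other $\Sigma$, including a mean-field limit, some $\alpha>1$ qualifies, and the total error still vanishes as $m$ and $S$ grow.

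### 3.2 Variational and Laplace approximations in singular models

Assume (i) and either (ii) or (iv), with $\Theta$ a box and the prior density bounded below. We use a standard comparison argument (see Alquier and Ridgway, 2020). Let $q_0$ be $N(\theta_0,n^{-2}I)$ restricted to $\Theta$. Then $nq_0[K]=O(1)$ and $\mathrm{KL}(q_0\|\Pi)=O(\log n)$, so Lemma 5 gives

$$\mathrm{KL}(q_0\|\Pi_n)=q_0[L(\theta_0)-L]+\mathrm{KL}(q_0\|\Pi)+\log\Pi[e^{L-L(\theta_0)}]=O_p(\rho_n+\log n).$$

An optimal mean-field or full-rank Gaussian, restricted to $\Theta$, does at least as well. By Proposition 2, both estimators are then consistent. The centred estimator has total error $O_p(\log n)$ in analytic models and $O_p(\log^2n)$ in Lipschitz models.

The Laplace approximation can fail. Fit $N(a^2+b^2,1)$ to $N(1,1)$ data, with prior proportional to $e^a$ on $[-2,2]^2$. With probability tending to one, the mode is $(r,0)$, where $r\to1$ and $2nr(r^2-\bar y)=1$. The negative Hessian there is $\mathrm{diag}(4nr^2+1/r,\,1/r)$.

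Under the Laplace approximation restricted to $\Theta$, therefore, $a\to1$ while $b$ tends to a truncated standard normal. Since $K=(a^2+b^2-1)^2/2$, the mean $q[K]$ has a positive limit. By Eq. (11) and Proposition 2(a), the centred estimator is inconsistent for every fixed $m$ and $S$.

## 4 Conclusions

The leading error in subsampled LOO comes from Monte Carlo noise that would have cancelled in the full sum. The total log-likelihoods of the draws suffice to remove it. The resulting estimator has a total error that does not grow with $n$, in regular and singular analytic models alike, and its dependence on $m$ and $S$ is optimal. For consistency of the average score, an approximate posterior only has to reach the maximal log-likelihood up to $o_p(n)$.

# Appendix

Constants $c,C>0$ may change between lines. Randomness used to construct $q$ is counted as part of the data. We repeatedly use that a nonnegative variable is $O_p$ of its conditional mean, by Markov's inequality.

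## Proof of Proposition 1

We have $\Pi_n[r_i]=1$, $\log r_i=e_i-\ell_i$ and $\hat e_i-e_i=-\log\hat\Pi[r_i]$. Hence, for any $q$,

$$D_i=\Pi_n[\psi(r_i)],\qquad0\le\hat D_i=\hat\Pi[\psi(r_i)]-\psi(\hat\Pi[r_i])\le\hat\Pi[\psi(r_i)].\tag{6}$$

It follows that $\widehat{\mathrm{elpd}}_{\rm cen}-\mathrm{elpd}_{\rm loo}=\mathcal E_1+\mathcal E_2+\mathcal E_3$, where

$$\mathcal E_1=(\hat\Pi-\Pi_n)\Big[L-\sum_i\psi(r_i)\Big],\quad\mathcal E_2=\sum_i\psi(\hat\Pi[r_i]),\quad\mathcal E_3=\sum_i\hat D_i-\frac nm\sum_j\hat D_{I_j}.\tag{7}$$

Given the data and the draws, $\mathcal E_3$ has mean zero and variance at most $(n/m)\sum_i\hat D_i^2$.

Now let $q=\Pi_n$, so that $w_s=1/S$. Let $\|\cdot\|_2$ denote the $L^2$ norm given the data. We may assume that the claimed bound is finite. By Eq. (6), $\|\hat D_i\|_2\le\kappa_i$, which bounds $\mathcal E_3$. Independence gives

$$\sqrt S\,\|\mathcal E_1\|_2\le\mathrm{Var}_{\Pi_n}(L)^{1/2}+\sum_i\kappa_i.$$

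For $\mathcal E_2$, fix $i$ and put $\varepsilon=\hat\Pi[r_i]-1$. Split $r_i-1=X+Y$, where $X=(r_i-1)1\{r_i\le2\}$. Then $Y\ge0$ and

$$X^2+Y=\phi(r_i-1)\le\frac{\psi(r_i)}{1-\log2}.$$

Since $\sqrt\phi$ is subadditive, $\phi(a+b)\le2a^2+2|b|$. Apply this with $a=(\hat\Pi-\Pi_n)[X]$ and $b=(\hat\Pi-\Pi_n)[Y]$, whose sum is $\varepsilon$. As $\mathbb Ea^4\le48\,\Pi_n[X^4]/S^2$ and $\mathbb Eb^2\le\Pi_n[Y^2]/S$, we obtain

$$\|\phi(\varepsilon)\|_2\le C\kappa_i/\sqrt S.$$

If $\varepsilon\ge-1/2$, then $\psi(1+\varepsilon)\le\phi(\varepsilon)$. The complementary event has probability at most $16\|\phi(\varepsilon)\|_2^2$, and on it we use $\psi(1+\varepsilon)\le\hat\Pi[\psi(r_i)]$. Thus

$$\|\psi(1+\varepsilon)\|_2\le\|\phi(\varepsilon)\|_2+\|\hat\Pi[\psi(r_i)]-D_i\|_2+4D_i\|\phi(\varepsilon)\|_2\le\frac{C\kappa_i(1+\kappa_i)}{\sqrt S},$$

using $D_i\le\kappa_i$. Summing over $i$ completes the proof. ∎

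## Proof of Proposition 2

Write $f_i=f(y_i,\cdot)$, and put

$$F=\sum_if_i=L(\theta_0)-L,\qquad T=\sum_i\phi(f_i).$$

We first compare $F$ and $T$ with $nK$. In the analytic case, bounds of this kind go back to Watanabe (2009). We prove them under our conditions.

**Lemma 5.** *There are nonnegative $A_n=O_p(\rho_n)$ and $Z_n=O_p(1)$ such that, everywhere on $\Theta$,*

$$|F-nK|\le\tfrac12nK+A_n,\qquad T\le Z_n(nK+A_n).\tag{8}$$

*Under (ii), $\mathbb EA_n\le C\rho_n$. Under (iii) or (iv), the factor $\frac12$ may be replaced by any positive constant, and there is $B$ with $\mathbb EB^4<\infty$ such that*

$$|f(y,\theta)|\le B(y)\sqrt{K(\theta)},\qquad\Pi[e^{-nK/4}]\le C\,\Pi[e^{-3nK/2}].\tag{9}$$

*Proof. Case (ii).* The Lipschitz condition gives

$$|f(y,\theta)-f(y,\theta')|\le\log(1+G(y)\|\theta-\theta'\|).$$

Let $d_\Theta$ be the diameter of $\Theta$, and let $M=\max\{1,\log(1+nd_\Theta)\}$. Let $g$ be either $f1\{G\le n\}$ or $\phi(f)1\{G\le n\}$. Then $g$ is $2G$-Lipschitz in $\theta$ and $|g|\le M$. By (i), $\mathbb Eg^2\le c_0MK$.

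Take $\lambda=1/(2c_0M)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, at each $\theta$ we have

$$\mathbb E\exp\Big\{\lambda\Big(\Big|\sum_i(g(y_i,\theta)-\mathbb Eg)\Big|-\frac{nK}2\Big)\Big\}\le2.$$

Choose a $1/n$-net of $\Theta$ that contains $\theta_0$ and has at most $Cn^d$ points. Over this net, the expected maximum of the expression in round brackets is at most $\lambda^{-1}\log(2Cn^d)\le C\log^2n$.

Passing from the net to $\Theta$ adds at most $C\,\mathbb EG$ in expectation. Removing the truncation adds at most $2nd_\Theta\mathbb E[G1\{G>n\}]\le2d_\Theta\mathbb EG^2$. Since $\mathbb ET\le c_0nK$, Eq. (8) follows.

*Case (iii).* The first bound in Eq. (9) is immediate. The second follows from $\Pi[e^{-\beta K}]\asymp\beta^{-d/2}$.

For a class that is Lipschitz in $\theta$ with a square-integrable constant, van der Vaart (1998, Example 19.7 and Corollary 19.35) gives

$$\mathbb E\sup_{\|\theta-\theta_0\|\le r}|F-nK|\le Cr\sqrt n.\tag{10}$$

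So $M_j=\sup\{|F-nK|:nK\le2^j\}$ has mean at most $C2^{j/2}$. Fix $\eta>0$. Outside an event of probability $C2^{-k/2}/\eta$, we have $M_j\le\eta2^{j-1}$ for all $j>k$, and then $|F-nK|\le\eta nK+M_k$ on $\Theta$. This proves the first bound in Eq. (8). The second follows from $T\le\sum_if_i^2\le K\sum_iB(y_i)^2$.

*Case (iv).* We use two published results.

- *Cartan's theorem* (Gunning and Rossi, 1965, Section II.D). Let $g_1,\dots,g_J$ be holomorphic on an open set $\Omega'$, and let $x\in\Omega'$. There are a neighbourhood $V$ of $x$ and a constant $C$ with the following property. Every bounded holomorphic $h$ on $\Omega'$ whose germ at $x$ lies in the ideal generated by the $g_j$ can be written on $V$ as $\sum_jh_jg_j$, with $\sup_V|h_j|\le C\sup_{\Omega'}|h|$.
- *Laplace integrals* (Watanabe, 2009, Chapter 7; Lin, 2017). If $K\ge0$ is analytic near a compact box and has a zero in it, then $\int e^{-\beta K}d\theta\asymp\beta^{-\lambda}(\log\beta)^k$ as $\beta\to\infty$, for some $\lambda,k\ge0$.

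The latter gives the second bound in Eq. (9).

Shrink $\Omega$ so that it is bounded and connected. Let $\mathcal H$ be the separable Hilbert space of square-integrable holomorphic functions on $\Omega$. On a neighbourhood $\Omega'\Subset\Omega$ of $\Theta$, we have $\sup_{\Omega'}|h|\le C\|h\|_{\mathcal H}$. The random element $Y=f(y,\cdot)$ of $\mathcal H$ has a finite fourth moment. Put

$$\sigma(\theta)^2=\mathbb Ef(y,\theta)^2,\qquad\mathcal F=\{\mathbb E[a(y)Y]:a\text{ real},\ \mathbb Ea^2\le1\},$$

and let $\mathcal H_0$ be the closed linear span of $\mathcal F$. By Cauchy–Schwarz, every $g\in\mathcal F$ satisfies $|g|\le\sigma$ on $\Theta$.

The ring of holomorphic germs at a point is Noetherian. At each point of $\Theta$, finitely many members of $\mathcal F$ therefore generate the same ideal as all of $\mathcal F$. Cartan's theorem and the compactness of $\Theta$ give

$$|h(\theta)|\le C\|h\|_{\mathcal H}\,\sigma(\theta),\qquad\theta\in\Theta,$$

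for $h$ in the span of $\mathcal F$, and by continuity for $h\in\mathcal H_0$.

If $v\perp\mathcal H_0$, then $\mathbb E[a\langle Y,v\rangle]=0$ for all $a$, so $\langle Y,v\rangle=0$ almost surely. By separability, $Y\in\mathcal H_0$ almost surely. Taking $h=Y$ and then $h=\sum_i(Y_i-\mathbb EY)$ yields

$$|f|\le B_0(y)\sigma,\qquad|F-nK|\le\xi_n\sqrt n\,\sigma,$$

where $\mathbb EB_0^4<\infty$ and $\mathbb E\xi_n^2\le C$.

Choose $M$ with $\mathbb E[B_0^21\{B_0>M\}]\le1/2$. On $\{B_0\le M\}$, the function $f$ is uniformly bounded, so $f^2\le C\phi(f)$. Hence $\sigma^2\le\sigma^2/2+C\,\mathbb E\phi(f)$, and (i) gives $\sigma^2\le CK$. This proves the first bound in Eq. (9). It also gives $|F-nK|\le\eta nK+C\xi_n^2/\eta$ for every $\eta>0$. The bound on $T$ follows as in case (iii). ∎

We record two consequences. Since $F(\theta_0)=0$, Eq. (8) gives $0\le\sup L-L(\theta_0)\le A_n$. Therefore, for every distribution $q$ on $\Theta$,

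$$\tfrac12nq[K]-A_n\le\Delta_n\le\tfrac32nq[K]+2A_n.\tag{11}$$

In all three cases, $K\le C\|\theta-\theta_0\|$, and the ball of radius $1/n$ about $\theta_0$ has prior mass at least $cn^{-d}$. Hence

$$q[F]\le q[F]+\mathrm{KL}(q\|\Pi)=\mathrm{KL}(q\|\Pi_n)-\log\Pi[e^{-F}]\le\mathrm{KL}(q\|\Pi_n)+A_n+C\log n.\tag{12}$$

**Lemma 6.** *We have $\Pi_n[nK]=O_p(\rho_n)$, $\ \mathrm{elpd}_{\rm loo}-L(\theta_0)=O_p(\rho_n)$, and*

$$\sum_i|\log p(y_i\mid y)-\ell_i(\theta_0)|=O_p(\sqrt{n\rho_n}).$$

*Proof.* Let $\Pi_{-i}$ be the posterior given $y_{-i}$, and put

$$u_i=\ell_i(\theta_0)-e_i=\log\Pi_n[e^{f_i}]=-\log\Pi_{-i}[e^{-f_i}].$$

Jensen's inequality gives $\Pi_n[f_i]\le u_i\le\Pi_{-i}[f_i]$. The $i$th term in the last claim equals $|\log\Pi_n[e^{-f_i}]|$, which is at most $\log\Pi_n[e^{|f_i|}]$.

*Case (ii).* Eqs. (8) and (12), with $q=\Pi_n$, give $\mathbb E\Pi_n[nK]\le C\rho_n$. Since $y_i$ is independent of $\Pi_{-i}$,

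$$\mathbb E\sum_iu_i\le n\,\mathbb E\Pi_{n-1}[K]\le C\rho_n.$$

Also $\sum_iu_i\ge\Pi_n[F]\ge-A_n$. Together these give $\mathbb E|\sum_iu_i|\le C\rho_n$.

Considering $|f|\le1$ and $|f|>1$ separately shows that $e^{|f|}-1\le(2+d_\Theta G)\sqrt{\phi(f)}$. By Cauchy–Schwarz,

$$\sum_i\log\Pi_n[e^{|f_i|}]\le\Big(\sum_i(2+d_\Theta G(y_i))^2\Big)^{1/2}\Pi_n[T]^{1/2}=O_p(\sqrt{n\rho_n}).$$

*Cases (iii) and (iv).* Put $R=\sqrt{nK}$ and $b_i=B(y_i)/\sqrt n$. Lemma 5 gives

$$|f_i|\le b_iR,\qquad\sum_ib_i^2+n\sum_ib_i^4=O_p(1),\qquad\Pi_n[e^{R^2/4}]\le e^{2A_n}\frac{\Pi[e^{-nK/4}]}{\Pi[e^{-3nK/2}]}=O_p(1).\tag{13}$$

The first claim follows. We may work on the event $\max_ib_i\le1$, whose probability tends to one. There,

$$0\le u_i-\Pi_n[f_i]\le\Pi_n[e^{f_i}-1-f_i]\le b_i^2\,\Pi_n[R^2e^R].$$

Thus $\sum_iu_i=\Pi_n[F]+O_p(1)=O_p(1)$. Finally, put $\mu_n=\log\Pi_n[e^R]=O_p(1)$. Jensen's inequality gives

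$$|u_i|\le\log\Pi_n[e^{|f_i|}]\le b_i\mu_n.\tag{14}$$

Since $\sum_ib_i=O_p(\sqrt n)$, the last claim follows. ∎

*Proof of Proposition 2.* By Eqs. (8) and (11),

$$q[|F|]+q[T]=O_p(n\delta_n).$$

Also $\delta_n=O_p(1)$, because $K$ is bounded.

(a) We have $\hat D_i=\log\hat\Pi[e^{f_i}]-\hat\Pi[f_i]$. Put $x=\max_s|f_i(\theta_s)|$. Then $\hat D_i\le2x$, and Hoeffding's lemma gives $\hat D_i\le x^2/2$. Thus $\hat D_i\le2\sum_s\phi(f_i(\theta_s))$, whatever the weights. It follows that

$$\mathbb E\big[\,|\widehat{\mathrm{elpd}}_{\rm cen}-L(\theta_0)|\ \big|\ y\big]\le S\,q[|F|]+2S\,q[T].\tag{15}$$

Lemma 6 now gives the rate, and hence sufficiency.

For necessity, fix $\epsilon>0$ and let $\omega_n=q(\sup L-L>\epsilon n)$. With conditional probability $\omega_n^S$, all draws lie in this set. In that event,

$$\widehat{\mathrm{elpd}}_{\rm cen}\le\max_sL(\theta_s)<\sup L-\epsilon n.$$

Since $\mathrm{elpd}_{\rm loo}=\sup L+O_p(\rho_n)$, consistency forces $\omega_n\to0$ in probability. By Eq. (8),

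$$\Delta_n/n\le\epsilon+\omega_n\big(\tfrac32\sup K+2A_n/n\big).$$

As $\epsilon$ was arbitrary, $\Delta_n=o_p(n)$.

(b) Given the data and the draws, $|\widehat{\mathrm{elpd}}_{\rm aux}-\sum_ic_i|$ has mean at most $\sum_i|\hat e_i-c_i|$. By Lemma 6, it suffices to show that

$$\sum_i|\hat e_i-\ell_i(\theta_0)|\quad\text{and}\quad\sum_i|c_i-\ell_i(\theta_0)|$$

are both $O_p(n\sqrt{\delta_n})$.

From $|x|\le\sqrt{\phi(x)}+\phi(x)$ we get $\sum_i|f_i|\le\sqrt{nT}+T$, so $q[\sum_i|f_i|]=O_p(n\sqrt{\delta_n})$. This handles the first sum, because $|\hat e_i-\ell_i(\theta_0)|\le\sum_s|f_i(\theta_s)|$. It also handles $c_i=q[\ell_i]$. The same argument with a point mass in place of $q$ handles $c_i=\ell_i(\tilde\theta)$. Lemma 6 handles $c_i=\log p(y_i\mid y)$.

(c) The first claim follows from Eq. (11) and Lemma 6. The second follows from Eq. (12) and $\Delta_n\le q[F]+A_n$. ∎

*Remark.* With exact draws, the centred estimator is consistent under arbitrary misspecification. Assume only (ii) and $K\ge0$. By Eq. (10), the first bound in Eq. (8) holds with $\mathbb EA_n\le C\sqrt n$. The proof of Lemma 6 then gives $\mathbb E\Pi_n[|F|]+\mathbb E|\sum_iu_i|\le C\sqrt n$. By Eq. (6),

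$$\sum_i\mathbb E[\hat D_i\mid y]\le\sum_iD_i=\sum_iu_i-\Pi_n[F].$$

Hence $n^{-1}\mathbb E|\widehat{\mathrm{elpd}}_{\rm cen}-\mathrm{elpd}_{\rm loo}|\le Cn^{-1/2}$ for all $m$ and $S$.

## Proof of Proposition 3

Work on the event $\max_ib_i\le1$, and put $H=R+\mu_n$. Since $\log r_i=f_i-u_i$, Eqs. (13) and (14) give $|\log r_i|\le b_iH$. Therefore

$$\psi(r_i)\le b_i^2e^{2H},\qquad|r_i-1|\le b_ie^{2H},\qquad1/r_i\le e^{2H}.\tag{16}$$

(a) By Eq. (13), $\kappa_i\le b_i^2\,\Pi_n[e^{4H}]^{1/2}$, where the last factor is $O_p(1)$. Also $\mathrm{Var}_{\Pi_n}(L)\le\Pi_n[F^2]=O_p(1)$. Proposition 1 and Eq. (13) give the result.

(b) It suffices to treat subsequences on which $S$ is bounded or $S\to\infty$. In the first case, Eq. (15), which does not involve $m$, gives an error of $O_p(1)=O_p(S^{-\gamma})$. So assume $S\to\infty$.

Let $h$ be a data-dependent function of $\theta$, with values in a Euclidean space of any dimension. Suppose $\|h\|\le Ze^{2R}$, where $Z=O_p(1)$ depends only on the data. We claim that

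$$\|\hat\Pi[h]-\Pi_n[h]\|=O_p(S^{-\gamma}).\tag{17}$$

Put $a=1/(1-\gamma)$, so that $1<a\le2$ and $a<\alpha$. Let $X=Wh1\{K\le t_0\}$. Hölder's inequality under $\Pi_n$ gives

$$q[\|X\|^a]\le q\big[W^\alpha1\{K\le t_0\}\big]^{\frac{a-1}{\alpha-1}}\ \Pi_n\Big[\|h\|^{\frac{a(\alpha-1)}{\alpha-a}}\Big]^{\frac{\alpha-a}{\alpha-1}}=O_p(1).$$

Symmetrisation and Jensen's inequality yield the von Bahr–Esseen type bound

$$\mathbb E\Big[\Big\|\sum_s(X(\theta_s)-q[X])\Big\|^a\,\Big|\,y\Big]\le2^a\,\mathbb E\Big[\Big(\sum_s\|X(\theta_s)\|^2\Big)^{a/2}\,\Big|\,y\Big]\le2^aS\,q[\|X\|^a].$$

So the average of $X(\theta_s)$ is within $O_p(S^{1/a-1})=O_p(S^{-\gamma})$ of its mean.

The remaining part $Wh1\{K>t_0\}$ has mean norm under $q$ at most

$$e^{-nt_0/8}\,\Pi_n[\|h\|e^{R^2/8}]=O_p(e^{-nt_0/8}).$$

This is $O_p(S^{-\gamma})$ because $\log S=o(n)$. Hence $S^{-1}\sum_sW(\theta_s)h(\theta_s)=\Pi_n[h]+O_p(S^{-\gamma})$. Dividing by the same relation for $h=1$, and using $\|\Pi_n[h]\|=O_p(1)$, proves Eq. (17).

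By Eqs. (8), (13) and (16), the claim applies to $F+\sum_i\psi(r_i)$, to the vector $(r_i-1)_{i\le n}$, and to $e^{2H}$. The first choice gives $\mathcal E_1=O_p(S^{-\gamma})$ in Eq. (7). The last gives $\hat\Pi[e^{2H}]=O_p(1)$.

Since $\psi(x)\le(x-1)^2/x$ and $1/\hat\Pi[r_i]\le\hat\Pi[1/r_i]$, the vector choice gives

$$0\le\mathcal E_2\le\hat\Pi[e^{2H}]\sum_i(\hat\Pi[r_i]-1)^2=O_p(S^{-2\gamma}).$$

Finally, by Eqs. (6) and (16), the conditional variance of $\mathcal E_3$ is at most $m^{-1}\hat\Pi[e^{2H}]^2\,n\sum_ib_i^4=O_p(1/m)$. ∎

## Proof of Proposition 4

### Part (a)

By the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1), the posterior of $\sqrt n(\theta-\bar y)$ tends to $N(0,1)$ in total variation, in probability. Let $\bar\theta$ be the mean of the draws. A Taylor expansion of Eq. (1) gives $\hat e_i=-\log2+y_i\bar\theta+O_p(1/n)$, uniformly in $i$. Hence

$$\widehat{\mathrm{elpd}}_{\rm aux}-\mathrm{elpd}_{\rm loo}=U+nM(\bar\theta-\bar y)+O_p(1),\qquad M=\frac1m\sum_j\frac{y_{I_j}}{n\tilde\pi_{I_j}},$$

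where $U$ depends only on the data and the indices.

The variable $M$ converges in distribution to an average of $m$ fair signs. That average has second moment $1/m$ and fourth moment at most $3/m^2$. The Paley–Zygmund inequality gives

$$\liminf_n\mathbb P\big(|M|>1/(2\sqrt m)\big)\ge3/16.$$

Condition on data and indices in this event. Up to a vanishing total variation error, $U+nM(\bar\theta-\bar y)$ is normal with standard deviation at least $\frac12\sqrt{n/(mS)}$. Whatever its mean, its absolute value exceeds $\frac14\sqrt{n/(mS)}$ with probability above $0.6$. Since $0.6\cdot3/16>1/10$, the claim follows. ∎

### Part (b)

We use Le Cam's two-point method: if two laws are within total variation $1/2$, every test between them errs with probability at least $1/4$ under one of them.

*The class.* Take the likelihood $N((\theta,0),I_2)$ with $\Theta=[-1,1]$. Let $y$ equal $(1,0)$ or $(-1,0)$ with probability $v/2$ each, and $(0,1)$ otherwise. The class $\mathcal C$ consists of all $v\in[1/2,3/4]$ and all prior densities with values in $[1/3,2/3]$.

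Write $x$ for the first coordinate of $y$. The log-likelihood is $\ell_0+\theta x-\theta^2/2$ for a constant $\ell_0$. With $\theta_0=0$, we have $K=\theta^2/2$, $\mathbb Ef^2\le2K$ and $|f|\le3|\theta|/2$. So (i) and (iv) hold.

Put $t=\sqrt n\,\theta$ and $\zeta=n^{-1/2}\sum_ix_i$. Then $F=t^2/2-\zeta t$ and $\mathbb E\zeta^2\le1$. Thus Eqs. (8) and (13) hold uniformly over $\mathcal C$, and so does Proposition 3(a).

Expanding $u_i=\log\Pi_n[e^{f_i}]$ to second order gives

$$u_i=\Pi_n[f_i]+\frac{x_i^2}{2n}\mathrm{Var}_{\Pi_n}(t)+O(n^{-3/2}),$$

uniformly in $i$, in the prior, and in bounded $\zeta$. Therefore

$$\mathrm{elpd}_{\rm loo}=n\ell_0+\frac{\zeta^2}2-\frac12\Pi_n[(t-\zeta)^2]-\frac v2\mathrm{Var}_{\Pi_n}(t)+o_p(1).\tag{18}$$

Below, $\eta>0$ is a small absolute constant.

*The term $m^{-1/2}$.* Use the uniform prior. By Eq. (18),

$$\mathrm{elpd}_{\rm loo}-n\ell_0-\zeta^2/2\to-(1+v)/2$$

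in probability. Compare $v_0=1/2$ with $v_1=1/2+\eta/\sqrt m$. The two limits differ by $\eta/(2\sqrt m)$.

The input of a rule can be simulated from $\zeta$ and the subsample without knowing $v$. With probability tending to one, the sampled indices are distinct. The pair then carries the same information as $m$ independent observations together with an independent sum of $n-m$ copies of $x$.

For the $m$ observations, the Kullback–Leibler divergence between the two laws is $O(\eta^2)$. For the sum, the lattice local limit theorem shows that the total variation distance tends to that between $N(0,v_0)$ and $N(0,v_1)$, which is $O(\eta)$. The overall distance is thus eventually below $1/2$. Every rule therefore errs by at least $\eta/(5\sqrt m)$, with probability at least $1/4-o(1)$, for one of the two values of $v$.

*The term $S^{-1/2}$.* Fix $v=1/2$, and reveal all the data to the rule. For $\tau\in\{0,\eta/\sqrt S\}$, draw a prior at random, independently of the data, as follows.

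Divide $[-1/2,1/2]$ into $N$ equal cells. Give the cells independent labels $j\in\{0,1\}$, with

$$P_\tau(1\mid\theta)=\tfrac12+\tau1\{|t|\le1\}$$

evaluated at the midpoint. Set the density on a cell to $(1+j)/3$. On $1/2<|\theta|\le1$, use the constant that normalises the prior. Every such prior belongs to $\mathcal C$.

Fix $n\ge4$ and the data, and let $N\to\infty$. By the law of large numbers, prior integrals of continuous functions converge in probability to those under a fixed prior $\bar\Pi_\tau$. Its density is $\frac12(1+\frac23\tau1\{|t|\le1\})$ on $[-1/2,1/2]$, and constant outside. Hence $\mathrm{elpd}_{\rm loo}$ converges to its value $E_\tau$ under $\bar\Pi_\tau$.

On the event that all draws lie in $[-1/2,1/2]$, the rule learns about the prior only through the $S$ pairs $(\theta_s,j_s)$. Their joint density, averaged over the prior, converges in $L^1$ to

$$\prod_{s=1}^S\frac{e^{L(\theta_s)}(1+j_s)P_\tau(j_s\mid\theta_s)}{3\,\bar\Pi_\tau[e^L]}.$$

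Indeed, distinct points eventually lie in distinct cells. The normalising constant is bounded away from zero, and it converges even when $S$ labels are fixed. Dominated convergence then applies.

Each factor changes by a ratio $1+O(\tau)$ between the two hypotheses, as does the limiting probability that a draw falls outside $[-1/2,1/2]$. For bounded $\zeta$, that probability vanishes as $n\to\infty$. Choose $N$ large enough for each $n$, which is possible because there are finitely many data sets. The two laws of the input are then within total variation $C\sqrt S\,\tau+o(1)<1/2$.

It remains to separate $E_\tau$ from $E_0$. Under $\bar\Pi_\tau$, the posterior of $t$ approaches, with its moments, the law $N(\zeta,1)$ reweighted by $1+\frac23\tau1\{|t|\le1\}$. Let $\Psi(\zeta,\tau)$ be $\frac12\mathbb E(t-\zeta)^2+\frac14\mathrm{Var}(t)$ under this law. It is smooth, and

$$\partial_\tau\Psi(0,0)=\tfrac12\,\mathrm{Cov}_{N(0,1)}\big(t^2,1\{|t|\le1\}\big)<0.$$

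By continuity and Eq. (18), there are absolute constants $\zeta_0,c>0$ such that $|E_\tau-E_0|\ge c\tau-o_p(1)$ on $\{|\zeta|\le\zeta_0\}$. This event has a positive limiting probability.

Apply the two-point bound conditionally on the data. Under one of the two random priors, every rule errs by at least $c\eta/(3\sqrt S)$ with probability at least $\frac14\mathbb P(|\zeta|\le\zeta_0)-o(1)$. The same then holds for some fixed prior in $\mathcal C$.

Taking the larger of the two lower bounds completes the proof. ∎
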